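# Asynchronous Gibbs Sampling Out of Equilibrium: A Sharp Simulation Horizon at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free Gibbs sampling lets processors update variables from stale reads. It is often run on models with no mixing guarantee, or inside a training loop that keeps changing the model. For discrete models, existing guarantees either require Dobrushin's condition or deteriorate exponentially with the number of sweeps. We show that neither mixing nor a fixed target distribution is needed. For a model on $n$ variables with soft, bounded interactions, at any temperature and from any initial state, $t$ updates with adversarial delay $\tau$ are within relative entropy $O(\tau^2t/n^2+\tau^2\log n/n)$ of $t$ sequential updates. A matching lower bound shows that the resulting horizon of $n/\tau^2$ sweeps is sharp. We extend the result to the whole transcript of a procedure that observes the state and changes the model, such as simulated annealing or persistent contrastive divergence. Each observation costs $\widetilde O(\tau^2/n)$, and this is also sharp up to the logarithm.

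## 1 Introduction

Gibbs sampling repeatedly picks one variable of a graphical model and resamples it given the others. The simplest way to parallelize it is to let many processors do this on shared memory without locks, as Hogwild! does for stochastic gradient descent [NRRW11]. The method was proposed for topic models [SN10] and performs well on large factor graphs [ZR14]. Since a processor may use values that have already been overwritten, the resulting process is not the Gibbs chain.

One way to judge the method is by its distance from the target distribution. This is informative only when the sequential chain itself reaches the target. On a multimodal model it may need exponential time to do so. In annealing and in likelihood training [Tie08], the target changes every few sweeps. In these settings the relevant guarantee is that the asynchronous run produces the output distribution that the sequential run would have produced.

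The closest result is due to De Sa, Olukotun and Ré [DOR16, Section 4.2]. For a model with total influence $\alpha$ and mean delay $\tau$, they show that after $t$ updates the two runs assign probabilities differing by at most
$$
\frac{r\alpha\tau t}{n^2}\exp\Big(\frac{(\alpha-1)_+\,t}{n}\Big)\tag{1}
$$
to any event involving $r$ variables. Outside Dobrushin's regime, for fixed $\alpha>1$, this is vacuous after $O(\log n)$ sweeps. For events involving all variables, it is already of order $\alpha\tau$ after one sweep. Daskalakis, Dikkala and Jayanti [DDJ18] treat Lipschitz functions and low-degree polynomials of all variables, assuming $\alpha<1$. Gaussian targets are studied in [JSW13]. Other work obtains accuracy by adding correction steps or coordination [TSD20, FHY21, LY22, Lee23]. For certain specially designed parallel chains, the invariant law is close to the Gibbs measure in total variation, at high temperature [DSS12] and for the planar Ising model at low temperature [PSS16]. To our knowledge, the following question has remained open.

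> *With no mixing assumption, for how long is asynchronous Gibbs sampling indistinguishable from sequential Gibbs sampling?*

### 1.1 Overview of Main Results

Let $X_t$ and $Y_t$ be the asynchronous and sequential states after $t$ updates, and call $n$ updates a sweep. Suppose the state is observed $M$ times, and the model may be changed after each observation. Theorems 3.1 and 4.1 show that the transcripts of the two runs satisfy
$$
\mathrm{KL}(\mathbf X\,\|\,\mathbf Y)\ \lesssim\ \underbrace{\frac{\tau^2t}{n^2}}_{\text{running time}}+\underbrace{\frac{M\tau^2\log n}{n}}_{\text{observations}} .
$$
The updates need not be reversible, and the delays may be chosen by an adversary who sees the whole past.

Suppose only the final state is used and $\tau=o(\sqrt{n/\log n})$. Then the total variation distance is $o(1)$ for $o(n/\tau^2)$ sweeps. For constant delay, this extends the horizon in (1) from $O(\log n)$ sweeps to $o(n)$ sweeps, and it covers every event.

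Both terms are necessary. Theorem 3.2 gives a Gibbs sampler whose final states are at relative entropy $\Omega(\tau^2t/n^2)$. Theorem 4.2 gives an Ising model whose transcripts are at relative entropy $\Omega(M\tau^2/n)$. Both use a fixed schedule in which $\tau+1$ processors read the same snapshot.

The second example also shows that no coupling keeps the two runs equal for more than $O(n/\tau)$ updates. We therefore compare their laws directly. Averaged over all histories that lead to the current state, stale reads matter only to the extent that this state reveals which variables were recently updated. For the sequential chain, we show that it reveals little at every temperature. Any additional information in the asynchronous run is bounded by a telescoping sum of relative entropies.

**Remark 1.1.** Our constants do not depend on $n,t,\tau$ or $M$, but they are doubly exponential in the interaction strength. We exclude hard constraints. The bound (1) allows them, and it remains better for events on few variables over few sweeps.

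## 2 Preliminaries

Let $\mathcal A$ be a finite alphabet and let $n\ge2$. An *update rule* $\kappa$ assigns a distribution $\kappa_i(\cdot\mid x)$ on $\mathcal A$ to each site $i\in[n]$ and state $x\in\mathcal A^n$. The Gibbs sampler of a distribution $\pi$ has $\kappa_i(\cdot\mid x)=\pi(x_i=\cdot\mid x_{-i})$. The *sequential chain* $(Y_t)$ picks a uniform site $i$ and redraws its value from $\kappa_i(\cdot\mid Y_t)$. Its transition matrix is denoted by $P$.

We model asynchrony as in [DOR16]. Writes are serialized, $X_t$ is the state after $t$ writes, and $\mathcal F_t$ is the history up to that point. Given $\mathcal F_t$, the site $I_t$ is uniform on $[n]$. The processor reads the vector $V_t$ with coordinates
$$
V_{t,j}=X_{t-\delta_{t,j},\,j},\qquad 0\le\delta_{t,j}\le t .
$$
Given the history, the site and the delays, it draws $Z_t\sim\kappa_{I_t}(\cdot\mid V_t)$. Writing $Z_t$ at site $I_t$ gives $X_{t+1}$.

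**Assumption 2.1 (Delays).** There is a nonnegative integer random variable $\Delta$ such that, for all $t,j,k$,
$$
\mathbb P(\delta_{t,j}\ge k\mid\mathcal F_t,I_t)\le\mathbb P(\Delta\ge k).
$$
We set $\tau=\mathbb E\min(\Delta,n)$.

Taking $\Delta$ constant covers arbitrary adaptive delays bounded by $\tau$. If only the conditional mean delay is bounded, by $\tau_0$ say, then Markov's inequality allows $\mathbb P(\Delta\ge k)=\min(1,\tau_0/k)$. This gives $\tau\le\tau_0\log(en)$ and covers the delay model of [DOR16].

**Notation.** We write $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$ for relative entropy, chi-square divergence and total variation. The Rényi divergence of order two and the Hellinger affinity are
$$
\mathrm R_2(p\|q)=\log\sum_x\frac{p(x)^2}{q(x)},\qquad \mathrm{Aff}(p,q)=\sum_x\sqrt{p(x)q(x)} .
$$
Random variables in these expressions stand for their laws. We put $\ell_n=\log(en)$. The letter $C$ denotes a constant depending only on the parameters $b,\gamma$ below, and $c,c_0$ denote positive absolute constants.

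## 3 Main Results

In this section the update rule is fixed and only the final state is observed.

### 3.1 Assumptions

**Assumption 3.1 (Soft, bounded interactions).** There are $b,\gamma>0$ and a nonnegative matrix $\Gamma$, with all row and column sums at most $\gamma$, such that for all $i,a,x,y$,
$$
\kappa_i(a\mid x)\ge b,\qquad \frac{\kappa_i(a\mid x)}{\kappa_i(a\mid y)}\le\exp\Big(\sum_j\Gamma_{ij}\mathbf 1\{x_j\ne y_j\}\Big).
$$

There is no smallness condition on $\gamma$. Consider a factor graph $\pi\propto\exp\sum_f\phi_f$, where $\phi_f$ depends on the variables in $f\subseteq[n]$. Define its *width* by
$$
\beta=\max_i\sum_{f\ni i}|f|\,(\max\phi_f-\min\phi_f).
$$
Lemma A.1 shows that its Gibbs sampler satisfies the assumption with $b=e^{-\beta}/|\mathcal A|$ and $\gamma=2\beta$. This includes bounded-degree Ising and Potts models with bounded couplings and fields, their mean-field versions, and Boltzmann machines of bounded width, all at any fixed temperature.

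### 3.2 Upper Bound

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, for all $s\ge0$ and $t\ge1$, almost surely,*
$$
\mathrm{KL}\big(\mathrm{Law}(X_{s+t}\mid\mathcal F_s)\,\big\|\,P^t(X_s,\cdot)\big)\le C\,\frac{\tau^2}{n}\Big(\frac tn+\ell_n\Big).\tag{2}
$$
*If $\Delta\equiv\tau$ with $1\le\tau\le\sqrt n$, the same bound holds for $\mathrm R_2$.*

By convexity, these bounds also hold between $X_t$ and $Y_t$ whenever $X_0$ and $Y_0$ have the same law. Guarantees that depend on a good initialization therefore transfer to the asynchronous sampler. For example, the planar Ising model on a torus mixes slowly below its critical temperature. However, the sequential chain started from a uniformly random ground state samples it in $n^{1+o(1)}$ updates [GS22]. By (2), so does the asynchronous chain with $\tau\le n^{1/2-\varepsilon}$.

We now outline the proof, which is given in full in Appendix B.

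**The cost of one write.** Put $\lambda_k=\mathbb P(\min(\Delta,n)=k)$. For $1\le k<n$, let $S_{t,k}$ be the set of sites chosen in the last $k$ updates before time $t$, or in all of them if there are fewer. Let $S_{t,n}=[n]$, and define
$$
W_{t,j}=\sum_{k=1}^n\lambda_k\mathbf 1\{j\in S_{t,k}\}.
$$
Then $W_t\in[0,1]^n$, and $\|W_t\|_1\le\sum_kk\lambda_k=\tau$. We call $\omega_t=(I_t,Z_t)$ the *letter* written at time $t$. In the sequential chain, the letter written from state $x$ has law $\nu_x(i,a)=\kappa_i(a\mid x)/n$.

**Proposition 3.1.** *Let $B=\gamma^2e^{2\gamma}$. For every $\sigma$-field $\mathcal G$ with $\sigma(X_t)\subseteq\mathcal G\subseteq\mathcal F_t$,*
$$
\chi^2\big(\mathrm{Law}(\omega_t\mid\mathcal G)\,\|\,\nu_{X_t}\big)\le\frac Bn\big\|\mathbb E[W_t\mid\mathcal G]\big\|_2^2\le\frac{B\tau}{n}.
$$

Conditioning on the full history gives a cost of order $\tau$ per sweep. We condition only on $X_t$, as is done for the drift of a discretized diffusion in [MFWB22]. If $\mathbb E[W_t\mid X_t]$ is spread evenly over the sites, its squared norm is of order $\tau^2/n$.

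**The state hides the recent updates.** The next proposition proves this spreading for the sequential chain. It holds conditionally on arbitrary endpoints, so no stationary distribution is involved.

**Proposition 3.2.** *Let $1\le k\le w\le n$, and let $S$ be the set of sites chosen in the last $k$ of $w$ sequential updates. There is $A=A(b,\gamma)\ge1$ such that, whenever $P^w(x,y)>0$,*
$$
\mathbb P(J\subseteq S\mid Y_0=x,\ Y_w=y)\le(Ak/w)^{|J|}\qquad\text{for all }J\subseteq[n].
$$

To prove it, we move the updates of the sites in $J$ to random positions, which preserves both endpoints. The change in likelihood is controlled by the number of updates at interacting sites. A second rearrangement bounds the exponential moments of these numbers.

**Additional information telescopes.** Let $D_u=\mathrm{KL}(X_u\|Y_u)$. Let $K_{u,k}(x)$ be the relative entropy between the last $k$ steps of the two runs, each conditioned on being at $x$ at time $u$. The chain rule gives
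$$
\mathbb EK_{u,k}(X_u)\le D_{u-k}-D_u+kB\tau/n .
$$
Dropping the term $-D_u$ would lead to exponential growth in $t/n$, as in (1). We keep it, so that the right-hand side telescopes over $u$.

**Combining the estimates.** For bounded delays and $u\ge\tau$, the three steps give
$$
D_{u+1}-D_u\le\frac Bn(D_{u-\tau}-D_u)+\frac{C\tau^2}{n\min(u+1,n)} .
$$
Summing yields (2). The logarithm comes from the first sweep, when few sites have changed and the recent ones are easier to identify.

### 3.3 Lower Bound

Let $n=2N$ and $\mathcal A=\{\pm1\}$. Group the spins into pairs, and put $z_l=x_{2l-1}x_{2l}$ and $U(x)=\sum_{l=1}^Nz_l$. Let $g(v)$ be $v/(N-1)$ clipped to $[-4/5,4/5]$. Define
$$
\pi(x)\propto\psi(U(x)),\qquad\frac{\psi(v+1)}{\psi(v-1)}=\frac{1+g(v)}{1-g(v)}\quad(v=1-N,3-N,\dots,N-1).\tag{3}
$$
A Gibbs update of either spin in pair $l$ makes $z_l$ a random sign with mean $g(U-z_l)$. Assumption 3.1 holds with $b=1/10$ and $\gamma=23$ (Lemma A.2).

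We use the *batch schedule* $\delta_{t,j}=t\bmod(\tau+1)$, for an integer $\tau\ge1$. Updates then come in rounds of length $\tau+1$, and every update reads the state at the start of its round.

**Theorem 3.2.** *Let $n\ge72$ be a multiple of $8$. Start both Gibbs samplers for (3) from the same state with $U=N/2$, and use the batch schedule. If $t$ is a positive multiple of $\tau+1$ and $t\le c_0n^2/\tau$, then*
$$
\mathrm{KL}(X_t\|Y_t)\ge c\,\frac{\tau^2t}{n^2},\qquad\mathrm{TV}(X_t,Y_t)\ge1-e^{-c\tau^2t/n^2}.
$$

The model is chosen so that $U$ has no restoring force near its initial value.

**Proposition 3.3.** *Let $N\ge36$, $\tau+1\le n/4$ and $N/4\le U(x)\le3N/4$. From $x$, one sequential update leaves the mean of $U$ unchanged. One batch round changes it by an amount in*
$$
\Big[-\frac{\tau(\tau+1)}{2n},\ -\frac{\tau(\tau+1)}{40n}\Big].
$$

Over $t$ updates, the bias accumulates to order $\tau t/n$, while the fluctuations are $O(\sqrt t)$. These scales meet at $t\asymp n^2/\tau^2$.

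**Corollary 3.1.** *In the setting of Theorem 3.2, if also $t\ge n\ell_n$, then $\mathrm{KL}(X_t\|Y_t)=\Theta(\tau^2t/n^2)$. In this range, $\mathrm{TV}(X_t,Y_t)$ tends to $0$ if $\tau^2t/n^2\to0$, and to $1$ if $\tau^2t/n^2\to\infty$.*

## 4 Observed and Adaptive Runs

Fix checkpoints $0=t_0<t_1<\dots<t_M=t$. A controller holds a random seed, which is $\mathcal F_0$-measurable and may include training data. At checkpoint $t_l$, it reads the state and selects the rule for the writes $t_l,\dots,t_{l+1}-1$. Its choice may depend on the seed and on all states read so far. Every rule it selects satisfies Assumption 3.1 with the same $b$ and $\gamma$. Stale reads may reach back across checkpoints.

The *transcript* $\mathbf X$ consists of the seed and $(X_{t_0},\dots,X_{t_M})$. Let $\mathbf Y$ be the transcript of the same controller with sequential updates, with the same joint law of seed and initial state.

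### 4.1 Upper Bound

**Theorem 4.1.** *Under Assumption 2.1,*
$$
\mathrm{KL}(\mathbf X\|\mathbf Y)\le\epsilon:=C\,\frac{\tau^2}{n}\Big(\frac tn+M\ell_n\Big).
$$
*If $\Delta\equiv\tau$ with $1\le\tau\le\sqrt n$, then also $\mathrm R_2(\mathbf X\|\mathbf Y)\le\epsilon$. In that case, for every event $E$,*
$$
\mathbb P(\mathbf X\in E)\le\sqrt{e^{\epsilon}\,\mathbb P(\mathbf Y\in E)}.
$$

In persistent contrastive divergence [Tie08], each gradient step uses the data and the current state of a Gibbs chain, and the chain then continues under the new parameters. This is a controller of the above form. Lemma A.1 and Pinsker's inequality give the following consequence.

**Corollary 4.1.** *Run persistent contrastive divergence for $M$ gradient steps, with one sweep per step, keeping the parameters in a family of factor graphs of width at most $\beta$. The laws of the entire parameter trajectory under asynchronous and sequential sampling are within total variation distance*
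$$
C(\beta,|\mathcal A|)\,\tau\sqrt{M\ell_n/n}.
$$

No convexity of the likelihood or stability of the training dynamics is needed. The same bound applies to $M$ sweeps of simulated annealing within such a family, and to any estimator computed from one sample per sweep.

### 4.2 Lower Bound

We keep the pairs of Section 3.3 and take $g\equiv1/2$. This gives $\pi\propto3^{U/2}$, an Ising model on a perfect matching, with $b=1/4$ and $\gamma=\log3$.

**Theorem 4.2.** *Use the Gibbs sampler of this model and the batch schedule with $1\le\tau\le\sqrt n$. Let $t_l=ls$, where $s\le n/100$ is a positive multiple of $\tau+1$. From any common initial state,*
$$
\mathrm{KL}(\mathbf X\|\mathbf Y)\ge c\,\frac{M\tau^2}{n},\qquad\mathrm{TV}(\mathbf X,\mathbf Y)\ge1-e^{-cM\tau^2/n}.
$$

Frequent observation therefore exposes asynchrony even in a rapidly mixing model. Taking $s=\tau+1$ shows that the full trajectories become nearly singular once $t\gg n/\tau$.

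## 5 Conclusion and Future Work

For soft, bounded interactions and $\tau=o(\sqrt{n/\log n})$, asynchronous Gibbs sampling reproduces the law of the sequential sampler for $o(n/\tau^2)$ sweeps, whether or not that sampler mixes. This horizon is optimal over the class. The guarantee extends to procedures that observe the chain and change the model.

Several questions remain. The upper and lower bounds on the cost of an observation differ by a factor $\log n$. The dependence on $b$ and $\gamma$ is probably far from optimal. The model (3) has long-range interactions, so a longer horizon may hold on lattices. Finally, we follow [DOR16, DDJ18] in assuming that the site of the next write is uniform given the past. Executions in which the order of writes depends on the sites need a further argument.

## Appendix A: Verification of Assumption 3.1

**Lemma A.1.** *The Gibbs sampler of a factor graph of width at most $\beta$ satisfies Assumption 3.1 with $b=e^{-\beta}/|\mathcal A|$ and $\gamma=2\beta$.*

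*Proof.* We have $\kappa_i(a\mid x)\propto\exp\sum_{f\ni i}\phi_f(a,x_{-i})$. The exponents for different values of $a$ differ by at most $\beta$, which gives $b$. For $j\ne i$, changing $x_j$ moves each exponent by at most $o_{ij}=\sum_{f\ni i,j}(\max\phi_f-\min\phi_f)$. The numerator and the normalizer each change by a factor of at most $e^{o_{ij}}$. So we may take $\Gamma_{ij}=2o_{ij}$ and $\Gamma_{ii}=0$. This matrix is symmetric with row sums at most $2\beta$. ∎

**Lemma A.2.** *The Gibbs sampler of (3) satisfies Assumption 3.1 with $b=1/10$ and $\gamma=23$.*

*Proof.* Let $i$ belong to pair $l$, with partner $i'$. Then $\kappa_i(a\mid x)=\frac12(1+a\,x_{i'}g(U-z_l))$, which lies in $[1/10,9/10]$ and does not depend on $x_i$. Changing $x_{i'}$ changes it by a factor of at most $9$. Changing one of the $2(N-1)$ spins in other pairs moves $g$ by at most $2/(N-1)$, and hence changes $\kappa_i(a\mid x)$ by a factor of at most $1+10/(N-1)$. The resulting symmetric matrix has row sums at most $\log9+20<23$. ∎

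## Appendix B: Proof of Theorem 3.1

We first deduce the theorem from Propositions 3.1 and 3.2, which are proved in Sections B.1 and B.2. Section B.3 contains a moment bound needed for the second proposition. Section B.4 states the standard facts that we use.

*Proof of Theorem 3.1.* Condition on $\mathcal F_s$ throughout, and shift time so that $s=0$. Earlier writes now have negative indices, and their sites are fixed. Start $Y$ at $X_0$. Let $p_u$ and $q_u$ be the laws of $X_u$ and $Y_u$, and put
$$
D_u=\mathrm{KL}(p_u\|q_u),\qquad m_u(x)=\mathbb E[W_u\mid X_u=x],\qquad h=\frac{B\tau}{n},\qquad w_u=\min(u+1,n).
$$
Every sequence of letters has positive probability in both runs, so all divergences below are finite. Note that $D_0=0$, $m_u(x)\in[0,1]^n$, $\|m_u(x)\|_1\le\tau$, and $\sum_{u<t}1/w_u\le\ell_n+t/n$.

**One step.** The pair $(X_u,\omega_u)$ determines $X_{u+1}$. Data processing, the chain rule and Proposition 3.1 give
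$$
D_{u+1}\le D_u+\frac Bn\,\mathbb E\|m_u(X_u)\|_2^2 .\tag{4}
$$
In particular, $D_u\le uh$.

**Windows.** For $1\le k<w_u$, define the window
$$
R_{u,k}=(X_{u-k},\omega_{u-k},\dots,\omega_{u-1}),
$$
and let $R'_{u,k}$ be its sequential counterpart. The window determines both $X_u$ and $S_{u,k}$. Put
$$
K_{u,k}(x)=\mathrm{KL}\big(\mathrm{Law}(R_{u,k}\mid X_u=x)\,\|\,\mathrm{Law}(R'_{u,k}\mid Y_u=x)\big).
$$
We expand the relative entropy of the windows in two ways. The first conditions on the final state. The second reveals the initial state and then one letter at a time, and each letter costs at most $h$ by Proposition 3.1. This gives
$$
D_u+\mathbb EK_{u,k}(X_u)=\mathrm{KL}(R_{u,k}\|R'_{u,k})\le D_{u-k}+kh.\tag{5}
$$

**A pointwise bound on $m_u$.** Fix $x$ and write $m=m_u(x)$. By the definition of $W_u$,
$$
\|m\|_2^2=\sum_{k=1}^n\lambda_k\,\mathbb E\Big[\sum_{j\in S_{u,k}}m_j\,\Big|\,X_u=x\Big].\tag{6}
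$$
If $k\ge w_u$, the expectation is at most $\tau\le k\tau/w_u$.

Suppose $k<w_u$, and put $w=\min(u,n)$. Then $k\le w$ and $w\ge w_u/2$. Let $S'$ be the sequential counterpart of $S_{u,k}$. Applying Proposition 3.2 conditionally on $Y_{u-w}$ and averaging, we get $\mathbb P(J\subseteq S'\mid Y_u=x)\le(Ak/w)^{|J|}$. Since $0\le e^{m_j}-1\le2m_j$,
$$
\begin{aligned}
\mathbb E\big[e^{\sum_{j\in S'}m_j}\mid Y_u=x\big]
&=\sum_{J\subseteq[n]}\mathbb P(J\subseteq S'\mid Y_u=x)\prod_{j\in J}(e^{m_j}-1)\\
&\le\prod_{j=1}^n\Big(1+\frac{2Ak}{w}m_j\Big)\le e^{4Ak\tau/w_u}.
\end{aligned}
$$
By Lemma B.2(ii), the expectation in (6) is at most $K_{u,k}(x)+4Ak\tau/w_u$. Using $\sum_kk\lambda_k=\tau$, we conclude that
$$
\|m_u(x)\|_2^2\le\sum_{1\le k<w_u}\lambda_kK_{u,k}(x)+\frac{4A\tau^2}{w_u}.\tag{7}
$$

**Summation.** For each $1\le k<n$, inequality (5) telescopes:
$$
\sum_{u=k}^{t-1}\mathbb EK_{u,k}(X_u)\le\sum_{u=0}^{k-1}D_u+tkh\le(n+t)kh .
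$$
Insert (7) into (4) and sum over $0\le u<t$. We obtain
$$
D_t\le\frac Bn\Big[(n+t)\tau h+4A\tau^2\Big(\ell_n+\frac tn\Big)\Big]\le B(B+4A)\,\frac{\tau^2}{n}\Big(\ell_n+\frac tn\Big),
$$
which is (2).

**Rényi divergence.** Now let $\Delta\equiv\tau$ with $1\le\tau\le\sqrt n$, so that $\lambda_\tau=1$. Put $f_u(x)=p_u(x)^2/q_u(x)$ and $F_u=\sum_xf_u(x)$. Data processing and Proposition 3.1 give
$$
F_{u+1}\le F_u+\frac Bn\sum_xf_u(x)\|m_u(x)\|_2^2\le(1+h)F_u .
$$
For $u\ge\tau$, expand $1+\chi^2(R_{u,\tau}\|R'_{u,\tau})$ in the same two ways as in (5). Since $\mathrm{KL}\le\chi^2$, and each letter contributes a factor of at most $1+h$,
$$
\sum_xf_u(x)\big(1+K_{u,\tau}(x)\big)\le1+\chi^2(R_{u,\tau}\|R'_{u,\tau})\le(1+h)^\tau F_{u-\tau}.
$$
Together with (7), this yields
$$
F_{u+1}-F_u\le\frac Bn\Big[\mathbf 1\{u\ge\tau\}\big((1+h)^\tau F_{u-\tau}-F_u\big)+\frac{4A\tau^2}{w_u}F_u\Big].
$$
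Because $\tau^2\le n$, we have $(1+h)^\tau\le1+e^B\tau^2/n$, and $F_u\le e^B$ for $u\le\tau$. Sum over $u$ and telescope $F_{u-\tau}-F_u$. With $F_u^*=\max_{v\le u}F_v$, the result is
$$
F_t^*\le1+\frac{Be^B\tau}{n}+B(e^B+4A)\frac{\tau^2}{n}\sum_{u<t}\frac{F_u^*}{w_u}.
$$
The discrete Gronwall inequality and $\tau\le\tau^2$ give $\log F_t\le C(\tau^2/n)(\ell_n+t/n)$. ∎

### B.1 Proof of Proposition 3.1

Let $k_j$ be the least $k\ge1$ with $I_{t-k}=j$, and let $k_j=\infty$ if there is none. If $V_{t,j}\ne X_{t,j}$, then $\delta_{t,j}\ge k_j$. Since $k_j$ is $\mathcal F_t$-measurable, Assumption 2.1 gives
$$
\mathbb P(V_{t,j}\ne X_{t,j}\mid\mathcal F_t,I_t)\le\sum_{k=\min(k_j,n)}^n\lambda_k=W_{t,j}.
$$
By Assumption 3.1 and the inequality $|e^y-1|\le e^\gamma|y|$ for $|y|\le\gamma$,
$$
\Big|\frac{\kappa_i(a\mid V_t)}{\kappa_i(a\mid X_t)}-1\Big|\le e^\gamma\sum_j\Gamma_{ij}\mathbf 1\{V_{t,j}\ne X_{t,j}\}.
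$$
The site $I_t$ is uniform given $\mathcal F_t$, so
$$
\big|\mathbb P(\omega_t=(i,a)\mid\mathcal F_t)-\nu_{X_t}(i,a)\big|\le e^\gamma(\Gamma W_t)_i\,\nu_{X_t}(i,a).
$$
Since $X_t$ is $\mathcal G$-measurable, the same inequality holds with $\mathcal F_t$ replaced by $\mathcal G$ and $W_t$ replaced by $m=\mathbb E[W_t\mid\mathcal G]$. The chi-square divergence is therefore at most $e^{2\gamma}\|\Gamma m\|_2^2/n$. The row and column bounds imply $\|\Gamma\|_{\mathrm{op}}\le\gamma$. Finally, $\|m\|_2^2\le\|m\|_1\le\tau$. ∎

### B.2 Proof of Proposition 3.2

A *word* is a finite sequence of letters. Its weight $\mathrm{wt}(\omega)$ is its probability under the sequential chain started at $x$. Let $L_i(\omega)$ be its number of letters at site $i$, and put $L_J=\sum_{j\in J}L_j$. Write $\mathbb E_{x,y}$ for expectation over words of length $w$ conditioned to end at $y$. For $J\subseteq[n]$, define
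$$
v^J_i=\sum_{j\in J}\Gamma_{ij},\qquad\text{so that}\qquad v^J\in[0,\gamma]^n,\quad\|v^J\|_1\le\gamma|J| .
$$

Fix $J$ and let $r=|J|$. We may assume $1\le r\le k$, since otherwise the claim is trivial. Call two words equivalent if they have the same subword of letters outside $J$ and, for each $j\in J$, the same subword of letters at $j$. The final value of a site is determined by its last letter, or by $x$ if it has none. Hence equivalent words have the same endpoint. They also have the same counts $L$.

Compare the weights of two equivalent words letter by letter. Just before corresponding letters at a site $i\notin J$, the two states agree outside $J$. The probabilities of these letters thus differ by a factor of at most $e^{v_i^J}$. For letters at sites in $J$, the factor is at most $e^\gamma$. So weights within a class differ by a factor of at most
$$
\exp\big(\langle v^J,L\rangle+\gamma L_J\big).
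$$

A member of a class is specified by disjoint sets of positions, one of size $L_j$ for each $j\in J$. A uniform member is therefore obtained by placing $L_J$ labelled tokens, $L_j$ of them for site $j$, at uniformly random distinct positions in $[w]$. If $J\subseteq S$, then some token of each $j\in J$ lies in the last $k$ positions. By a union bound over the choice of these tokens, the fraction of such members is at most
$$
\Big(\prod_{j\in J}L_j\Big)\frac{k(k-1)\cdots(k-r+1)}{w(w-1)\cdots(w-r+1)}\le e^{L_J}(k/w)^r .
$$
The conditional probability of $J\subseteq S$ given the class is at most this fraction times the largest weight ratio. Averaging over classes,
$$
\mathbb P(J\subseteq S\mid Y_0=x,Y_w=y)\le(k/w)^r\,\mathbb E_{x,y}\exp\big\langle v^J+(\gamma+1)\mathbf 1_J,\,L\big\rangle .
$$
The vector in the exponent has entries in $[0,2\gamma+1]$ and sum at most $(2\gamma+1)r$. Lemma B.1 bounds the expectation by $A^r$. ∎

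### B.3 Moments of the Update Counts

The next proof bounds a worst-case moment by a smaller power of itself. This device is familiar from a priori estimates for unbounded spin and particle systems [Dob70, Rue70].

**Lemma B.1.** *Let $\vartheta=2\gamma+1$ and $A=\exp(2\vartheta+2e^\vartheta/b^2)$. Suppose $w\le n$ and $P^w(x,y)>0$. For every integer $r\ge1$ and every $v\in[0,\vartheta]^n$ with $\|v\|_1\le\vartheta r$,*
$$
\mathbb E_{x,y}\,e^{\langle v,L\rangle}\le A^r .
$$

*Proof.* Let $H_r=\max_{|J|\le r}\mathbb E_{x,y}e^{\vartheta L_J}$, which is finite and at least $1$. The vertices of the polytope $\{z\in[0,1]^n:\sum_iz_i\le r\}$ are the indicators of sets of size at most $r$. Let $0<\eta\le\vartheta$. Convexity in $v$, followed by Jensen's inequality, gives
$$
\mathbb E_{x,y}e^{\langle v,L\rangle}\le H_r^{\eta/\vartheta}\qquad\text{whenever }v\in[0,\eta]^n,\ \|v\|_1\le\eta r.\tag{8}
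$$
It therefore suffices to prove $H_r\le A^r$.

Fix $J$ with $|J|\le r$. Given a word $\omega$ of length $w$ from $x$ to $y$, form $\omega'$ by deleting all letters at each $j\in J$ except the last one. Let $d_j=(L_j(\omega)-1)_+$ and $d=\sum_{j\in J}d_j$. Then $\omega'$ has length $w-d$ and still leads from $x$ to $y$. Just before each retained letter, the states along the two words agree outside $J$. Each deleted letter has probability at most $1/n$. Thus
$$
\mathrm{wt}(\omega)\le n^{-d}\,\mathrm{wt}(\omega')\,e^{\langle v^J,L(\omega')\rangle},\qquad L_J(\omega)\le r+d .
$$

Given $\omega'$ and $(d_j)$, the word $\omega$ is determined by the positions and values of the deleted letters. Since $w\le n$ and $|\mathcal A|\le1/b$, the number of possibilities is at most
$$
\prod_{j\in J}\binom w{d_j}|\mathcal A|^{d_j}\le\prod_{j\in J}\frac{(n/b)^{d_j}}{d_j!}.
$$

Let $\Phi_l$ be the sum of $\mathrm{wt}(\omega')e^{\langle v^J,L(\omega')\rangle}$ over all words $\omega'$ of length $l$ from $x$ to $y$. Appending one of the letters $(i,y_i)$ preserves the endpoint and does not decrease any count. These $n$ letters have total probability at least $b$. Hence $\Phi_{l+1}\ge b\Phi_l$, and $\Phi_{w-d}\le b^{-d}\Phi_w$.

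Combining these estimates,
$$
\sum_\omega\mathrm{wt}(\omega)e^{\vartheta L_J(\omega)}\le e^{\vartheta r}\,\Phi_w\sum_{(d_j)}\prod_{j\in J}\frac{(e^\vartheta/b^2)^{d_j}}{d_j!}\le A^{r/2}\,\Phi_w .
$$
Divide by $P^w(x,y)$ and apply (8) with $\eta=\gamma<\vartheta/2$. This gives
$$
\mathbb E_{x,y}e^{\vartheta L_J}\le A^{r/2}\,\mathbb E_{x,y}e^{\langle v^J,L\rangle}\le A^{r/2}H_r^{1/2}.
$$
Maximizing over $J$ yields $H_r\le A^{r/2}H_r^{1/2}$, and hence $H_r\le A^r$. ∎

### B.4 Supporting Lemmas

**Lemma B.2** (see [PW25])**.** *For laws on a finite set:*

*(i) $\mathrm{KL}$ and $\chi^2$ are jointly convex and do not increase under a common map. Moreover, $\mathrm{KL}$ satisfies the chain rule, and $\mathrm{KL}\le\chi^2$.*

*(ii) $\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f$ for every function $f$.*

*(iii) $1-\mathrm{Aff}\le\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\ge-2\log\mathrm{Aff}$.*

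**Lemma B.3** (see [BLM13])**.** *Let $f$ be a bounded function of $k$ independent variables.*

*(i) If changing one variable changes $f$ by at most $a$, then $\mathbb Ee^{\zeta(f-\mathbb Ef)}\le e^{ka^2\zeta^2/8}$ for all real $\zeta$.*

*(ii) If $f^{(i)}$ is obtained by resampling variable $i$, then $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$.*

## Appendix C: Proof of Theorem 3.2

*Proof of Theorem 3.2.* Put $k=\tau+1$ and $\theta=\tau/n$, and take $c_0\le1/64$. Since $\tau<t\le c_0n^2/\tau$, we have $k\le2\tau\le n/4$. So Proposition 3.3 applies whenever $U$ lies in $G=[N/4,3N/4]$.

A *stage* means one update of $Y$ or one round of $X$. One update changes $U$ by at most $2$, so its centered increment has conditional moment generating function at most $e^{2\zeta^2}$. The $k$ letters of a round are independent given its initial state. Changing one letter affects at most two final spins, and so changes $U$ by at most $4$. By Lemma B.3(i), the centered increment of a round has conditional moment generating function at most $e^{2k\zeta^2}$.

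In either run, let $\mathcal M$ be the martingale of centered increments of $U$, stopped when a stage first begins with $U\notin G$. The preceding bounds and the exponential maximal inequality give
$$
\mathbb Ee^{\zeta\mathcal M_t}\le e^{2\zeta^2t},\qquad\mathbb P\Big(\max_{u\le t}|\mathcal M_u|\ge a\Big)\le2e^{-a^2/(8t)},
$$
where $u$ ranges over the ends of stages. Let $E$ be the event that every stage before time $t$ begins with $U\in G$. Leaving $G$ requires a displacement larger than $n/8$. The drift accumulated before that moment has size at most $\theta t/2\le n/16$. Hence, in both runs,
$$
\mathbb P(E^c)\le2e^{-n^2/(2048t)}.
$$

On $E$, we have $U(X_t)-N/2\le\mathcal M_t-\theta t/40$ in the asynchronous run, and $U(Y_t)-N/2=\mathcal M_t$ in the sequential run. For $\zeta>0$, it follows that
$$
\mathbb E\big[e^{\zeta(U(X_t)-N/2)};E\big]\le e^{2\zeta^2t-\zeta\theta t/40},\qquad\mathbb E\big[e^{-\zeta(U(Y_t)-N/2)};E\big]\le e^{2\zeta^2t}.\tag{9}
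$$

Split the laws of $X_t$ and $Y_t$ as $p=p'+p''$ and $q=q'+q''$, where $p'$ and $q'$ are the contributions of $E$. Pointwise,
$$
\sqrt{pq}\le\sqrt{p'q'}+\sqrt{p''q}+\sqrt{pq''}.
$$
Sum over states and apply Cauchy–Schwarz to each term. In the first, insert the factors $e^{\pm\zeta(U-N/2)/2}$ and use (9) with $\zeta=\theta/320$. With $c_1=1/51200$ and $v=t/n^2$, we obtain
$$
\mathrm{Aff}(X_t,Y_t)\le e^{-c_1\tau^2v}+3e^{-1/(4096v)}.
$$
Since $\tau v\le c_0$, we have $c_1\tau^2v\le1/(8192v)$. Choose $c_0$ small enough that $3e^{-1/(8192v)}\le c_1v/2$ for all $0<v\le c_0$. As $\tau\ge1$,
$$
\mathrm{Aff}(X_t,Y_t)\le e^{-c_1\tau^2v}\big(1+c_1\tau^2v/2\big)\le e^{-c_1\tau^2v/2}.
$$
Both claims follow from Lemma B.2(iii). ∎

### C.1 Proof of Proposition 3.3

For $N\ge36$ we have $(3N/4+1)/(N-1)\le4/5$, so no clipping occurs at $x$. Thus $g_l:=g(U-z_l)=(U-z_l)/(N-1)$, and
$$
\sum_l(g_l-z_l)=0 .\tag{10}
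$$
A sequential update changes the mean of $U$ by $N^{-1}\sum_l(g_l-z_l)$, which is zero.

In a round of $k=\tau+1$ updates, an update in pair $l$ writes the snapshot value of the partner multiplied by an independent sign of mean $g_l$. If exactly one spin of the pair is chosen, possibly several times, the new $z_l$ has mean $g_l$. If both are chosen, it is $z_l$ times two independent such signs, and has mean $z_lg_l^2$.

The probabilities of these two cases do not depend on $l$. By (10), the first contributes nothing in total. Let $\rho$ be the probability of the second. Using $\sum_lz_l(U-z_l)^2=U^3-2NU+U$, the mean change of $U$ is
$$
\rho\sum_lz_l(g_l^2-1)=-\rho\,\frac{U(N^2-U^2)}{(N-1)^2}.
$$
For $N/4\le U\le3N/4$, the fraction lies between $N/10$ and $N$. A union bound gives $\rho\le k(k-1)/n^2$. Requiring each of the two spins to be chosen exactly once gives
$$
\rho\ge\frac{k(k-1)}{n^2}\Big(1-\frac2n\Big)^{k-2}\ge\frac{k(k-1)}{2n^2}.
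$$
Substituting $N=n/2$ completes the proof. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 4.1

Given $\mathcal F_{t_l}$, the rule for the next block is fixed. Let $P_l$ be its sequential transition matrix, and put $s_l=t_{l+1}-t_l$. The proof of Theorem 3.1 uses nothing about the rules in force before the block. Hence, almost surely,
$$
\mathrm{KL}\big(\mathrm{Law}(X_{t_{l+1}}\mid\mathcal F_{t_l})\,\|\,P_l^{s_l}(X_{t_l},\cdot)\big)\le\epsilon_l:=C\frac{\tau^2}{n}\Big(\frac{s_l}{n}+\ell_n\Big).
$$
The second argument depends only on the transcript up to $t_l$. It is the conditional law of the next checkpoint in the sequential run. By convexity, the bound remains true when the first argument is conditioned only on that transcript. The chain rule gives $\mathrm{KL}(\mathbf X\|\mathbf Y)\le\sum_l\epsilon_l=\epsilon$.

For bounded delays, the same argument bounds each conditional value of $1+\chi^2$ by $e^{\epsilon_l}$. Summing out the checkpoints from last to first gives $1+\chi^2(\mathbf X\|\mathbf Y)\le e^\epsilon$. The bound on events follows from Cauchy–Schwarz. ∎

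### D.2 Proof of Theorem 4.2

Checkpoints fall on round boundaries, so both transcripts are Markov chains. We show that, from every common state $x$,
$$
\mathrm{Aff}(X_s,Y_s)\le1-\frac{\tau^2}{26000\,n}.\tag{11}
$$
Summing out the checkpoints from last to first then bounds the affinity of the transcripts by the $M$th power of the right-hand side. The theorem follows from Lemma B.2(iii).

Drive both runs by the same independent variables $(I_u,\xi_u)_{0\le u<s}$. Here $\xi_u$ is a sign of mean $1/2$, independent of $I_u$. Update $u$ writes $\xi_u$ times the value that it reads at the partner of $I_u$. For a final state $y$, define
$$
T(y)=\sum_{l=1}^NT_l(y),\qquad T_l(y)=-z_l(x)\,\mathbf 1\{y\text{ differs from }x\text{ at both spins of pair }l\}.
$$

**Means.** The runs agree on pair $l$ unless both its spins are chosen in a common round. Call this event $E_l$. There are $s\tau$ ordered pairs of distinct steps that lie in a common round, so $\mathbb P(E_l)\le s\tau/n^2$. Let $E_l'\subseteq E_l$ be the event that, in addition, the pair receives exactly two updates. Then
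$$
\mathbb P(E'_l)=\frac{s\tau}{n^2}\Big(1-\frac2n\Big)^{s-2}\ge0.98\,\frac{s\tau}{n^2}.
$$
On $E_l'$, both spins flip in the sequential run exactly when the two signs are $-z_l(x)$ and $z_l(x)$, in that order. This has probability $3/16$. They both flip in the asynchronous run exactly when both signs equal $-z_l(x)$. This has probability $1/16$ if $z_l(x)=1$, and $9/16$ otherwise. In either case,
$$
\mathbb E[T_l(X_s)-T_l(Y_s)\mid E_l']\ge1/8 .
$$
On $E_l\setminus E'_l$, the difference is at least $-1$. Therefore
$$
\mu:=\mathbb ET(X_s)-\mathbb ET(Y_s)\ge\frac n2\cdot\frac{s\tau}{n^2}\Big(\frac{0.98}8-0.02\Big)\ge\frac{s\tau}{20n}.
$$

**Variances.** Resampling $(I_u,\xi_u)$ affects only the pairs containing the old and new sites, so it changes $T$ by at most $2$. A term $T_l$ vanishes unless both spins of pair $l$ are updated. A change therefore requires another step to choose one of these pairs, which has probability at most $4s/n$. By Lemma B.3(ii), the variance of $T$ is at most $8s^2/n$ in each run.

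**Affinity.** Let $p,q$ be the laws of $X_s,Y_s$, and let $\bar T$ be the midpoint of the two means. By Cauchy–Schwarz,
$$
\mu^2=\Big(\sum(T-\bar T)(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\Big)^2\le\Big(\frac{32s^2}{n}+\mu^2\Big)\cdot2\big(1-\mathrm{Aff}(p,q)\big).
$$
Using the lower bound on $\mu$ and $\tau^2\le n$, we obtain
$$
1-\mathrm{Aff}(p,q)\ge\frac{\tau^2/n}{2(12800+\tau^2/n)}\ge\frac{\tau^2}{26000\,n},
$$
which is (11). ∎
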